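# On the size of linear formulations for sparse ordering problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the simple ordering problem when only $m$ of the $np$ assignments of $n$ ordered elements to $p$ positions are allowed. We ask how many inequalities an exact linear formulation needs, if arbitrary additional variables may be used. It is proven that Wilber's alternation bound, which was devised for binary search trees, is a lower bound on this number up to a constant factor. For every set of allowed assignments, this determines the minimum size within a factor $O(\log\log p)$, and a network flow formulation is optimal within that factor. For $\max\{n,p\}\le m\le np$, the worst case is $\Theta(m\log(2np/m))$. In particular, stable set polytopes of permutation graphs on $m$ vertices have extension complexity $\Theta(m\log m)$, both in the worst case and for almost all permutations.

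**Keywords** Ordering problems · Extended formulations · Permutation graphs · Binary search trees

## 1 Introduction

Many polytopes of combinatorial optimization have exponentially many facets and are nevertheless projections of polyhedra with few. The minimum number of inequalities in such a representation is the *extension complexity* of the polytope (Yannakakis 1991). Superpolynomial lower bounds are known for the traveling salesman polytope (Fiorini et al. 2015), the matching polytope (Rothvoß 2017) and some stable set polytopes (Göös et al. 2018; Pelleriti and Pokutta 2026a). When a compact formulation exists, the issue is whether it can be improved. This has been settled, exactly or nearly, for the permutahedron (Goemans 2015) and the spanning tree polytope (Pelleriti and Pokutta 2026b), among others.

In this work we address that issue for the *Simple Ordering Problem* (SOP) of Fernández et al. (2013). Some of $n$ ordered elements must be assigned to $p$ positions, respecting the order and maximizing a weight that depends on both element and position. Related polytopes appear in Alevras (1997) and, for sequence alignment, in Kececioglu et al. (2000). Fernández et al. give a flow formulation with $O(n^2p^2)$ variables and a description in $np$ variables by exponentially many *staircase* inequalities. They also note that dynamic programming solves the problem in $O(np)$ steps, and the usual recursion yields a formulation of size $O(np)$. Thus, when every assignment is allowed, a size proportional to the dimension suffices.

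Often only a set $F$ of $m$ assignments is allowed, with $m$ much smaller than $np$. This happens when each element is compatible with few positions, or after variables have been fixed to zero. The resulting polytope is a face of dimension $m$ of the SOP polytope. Does it still have a formulation of size $O(m)$? If not, which feature of $F$ governs the size?

These faces are exactly the stable set polytopes of permutation graphs. They have formulations of size $O(m^2)$ by a result of Yannakakis (1991), and of size $O(m\log m)$ by a standard divide and conquer network (see Gudmundsson et al. 2007). Superlinear lower bounds are known for rectilinear networks that join a set of points by monotone paths (Gudmundsson et al. 2007; Demaine et al. 2009), but they do not apply to general linear programs. For general linear programs, Aprile et al. (2017) prove an $\Omega(m\log m)$ bound for other perfect graphs, the incidence graphs of projective planes. We know of no earlier superlinear bound for permutation graphs.

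The goal of this paper is to answer both questions. List the allowed assignments element by element, and regard their positions as a sequence of searches in a binary tree. Let $\alpha$ be the alternation bound of Wilber (1989) for this sequence (Definition 2.2). Our main result, Theorem 3.1, states that every exact linear formulation has at least $(m+\alpha)/10$ inequalities. For a balanced tree, a flow formulation meets this bound within a factor $O(\log\log p)$ for every $F$ (Theorem 3.2). The worst case over all $F$ is determined up to a constant factor for every $n$, $p$ and $m$ (Theorem 3.3).

The new part of the work is the lower bound. Its proof converts a nonnegative factorization of the slack matrix into a block triangular matrix of small ordinary rank. The use of ordinary rank to bound decompositions into rectangles goes back to Razborov (1990). The upper bounds adapt known constructions. In particular, the one with the factor $\log\log p$ is a network counterpart of the Tango trees of Demaine et al. (2007), organized by the recursion of van Emde Boas (1977). We prove both upper bounds in full.

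The paper has four sections. Section 2 states the problem, introduces the alternation bound and constructs the flow formulations. Section 3 proves the lower bound and derives its consequences. Section 4 contains conclusions and the question that remains open.

## 2 The sparse simple ordering problem and some properties

Let $N=\{1,\dots,n\}$ index the elements in their given order, and let $K=\{1,\dots,p\}$ be the set of positions. We are given a nonempty set $F\subseteq N\times K$ of allowed pairs, with $m=|F|$. We write $(j,k)\prec(j',k')$ if $j<j'$ and $k<k'$. Logarithms are to base 2, and $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

**Definition 2.1**

1. A set $C\subseteq F$ is an *ordered sequence* if every two of its pairs are related by $\prec$.
2. A set $H\subseteq F$ is a *staircase* if no two of its pairs are related by $\prec$.

Let $P(F)\subseteq\mathbb R^F$ be the convex hull of the incidence vectors of the ordered sequences. Setting the variables outside $F$ to zero in Theorem 2.1 of Fernández et al. (2013) gives
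$$P(F)=\{x\in\mathbb R^F_{\ge0}:\ x(H)\le1\ \text{ for every staircase }H\}.$$

A *formulation* of $P(F)$ is a linear system, in $x$ and any additional variables, whose projection onto $x$ is $P(F)$. Its *size* is its number of inequalities, and $\operatorname{xc}(P(F))$ denotes the minimum size. Since $P(F)$ has dimension $m$, we have $\operatorname{xc}(P(F))\ge m$.

List the pairs $(j,k)\in F$ by increasing $j$ and, for equal $j$, by decreasing $k$. Their positions form a word $w(F)$ of length $m$ over the alphabet $K$. The ordered sequences correspond to the strictly increasing subsequences of this word.

**Remark 2.1** Draw the $i$-th pair $(j,k)$ of the list at the point $(k-i/(m+1),\,i)$. No two points have a common coordinate, and $e\prec e'$ holds exactly when $e'$ is above and to the right of $e$. Hence $P(F)$ is the stable set polytope of a permutation graph. Conversely, the graph of a permutation $\pi$ of $m$ symbols is obtained from $F=\{(j,\pi(j))\}$, with $n=p=m$.

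A *reference tree* $\mathcal T$ is a rooted binary tree in which every internal node has two children and the leaves are $1,\dots,p$ from left to right. We identify a node with the interval $S\subseteq K$ of leaves below it. The left and right children of an internal node $S$ are denoted by $S^-$ and $S^+$. The tree is *balanced* if its height is $\lceil\log p\rceil$.

**Definition 2.2** (Wilber 1989) Let $w$ be a word over $K$ and let $S$ be an internal node. Delete from $w$ all letters outside $S$. A *change* at $S$ is a pair of consecutive remaining letters, one in $S^-$ and the other in $S^+$. Let $\operatorname{alt}(S)$ be the number of changes at $S$. The *alternation bound* of $w$ is $\alpha=\sum_S\operatorname{alt}(S)$. For $w=w(F)$ it is denoted by $\alpha(F,\mathcal T)$.

**Example 2.1** Let $b$ be a power of two and let $\mathcal T$ be the complete tree with $b$ leaves. For $i=0,\dots,b-1$, reverse the $\log b$ binary digits of $i$ and add one. This gives the *bit reversal* word, which for $b=8$ is
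$$1\ 5\ 3\ 7\ 2\ 6\ 4\ 8 .$$
The letters in a node $S$ of depth $d$ are those for which $i$ has a given residue modulo $2^d$, and the next digit of $i$ selects the child. Hence $\operatorname{alt}(S)=|S|-1$, and
$$\alpha=b\log b-b+1\ \ge\ \tfrac12\,b\log b .$$
In contrast, the increasing word has $\alpha=b-1$.

Next we turn to flow formulations. A *network for $F$* is an acyclic digraph whose node set contains $F$, and in which there is a path from $e\in F$ to another node $e'\in F$ if and only if $e\prec e'$.

**Lemma 2.1** *A network for $F$ with $A$ arcs yields a formulation of $P(F)$ of size $A+4m+1$.*

*Proof* Add a source $s$, a sink $t$, the arc $(s,t)$, and arcs $(s,e)$ and $(e,t)$ for all $e\in F$. Take a nonnegative $s$–$t$ flow of value one, let $y_e$ be the flow entering $e$, and impose $0\le x_e\le y_e$.

The flow is a convex combination of paths, and the nodes of $F$ on a path form an ordered sequence. Thus $y\in P(F)$. Since subsets of ordered sequences are ordered sequences, also $x\in P(F)$. Conversely, every ordered sequence is contained in an $s$–$t$ path. The system has $A+2m+1$ inequalities for the arcs and $2m$ for $x$. □

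The first construction depends only on the density of $F$.

**Proposition 2.1** *There is a network for $F$ with at most $7m\,(3+\log(np/m))$ arcs.*

*Proof* Take a balanced reference tree. For a node $S$, let $R(S)$ be the set of elements $j$ such that $(j,k)\in F$ for some $k\in S$. For each internal node $S$ and each $j\in R(S)$, create three nodes $\mathrm{out}(S,j)$, $\mathrm{mid}(S,j)$ and $\mathrm{in}(S,j)$. For a leaf $\{k\}$, both $\mathrm{out}(\{k\},j)$ and $\mathrm{in}(\{k\},j)$ stand for the pair $(j,k)$. Each internal node $S$ contributes the following arcs.

1. For each child $T$ of $S$ and each $j\in R(T)$, an arc from $\mathrm{out}(T,j)$ to $\mathrm{out}(S,j)$ and an arc from $\mathrm{in}(S,j)$ to $\mathrm{in}(T,j)$.
2. For consecutive members $j<j'$ of $R(S)$, an arc to $\mathrm{mid}(S,j')$ from $\mathrm{mid}(S,j)$ and, if $j\in R(S^-)$, another from $\mathrm{out}(S^-,j)$.
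3. For each $j\in R(S^+)$, an arc from $\mathrm{mid}(S,j)$ to $\mathrm{in}(S^+,j)$.

Consider a path from $(j,k)$ to $(j',k')$ with no interior node in $F$. It climbs to some $\mathrm{out}(S^-,j)$, visits middle nodes of $S$, and descends from $\mathrm{in}(S^+,j')$. Such a path exists exactly when $j<j'$ and $k<k'$. No cycle avoids $F$, so the digraph is a network for $F$.

Node $S$ contributes at most $7|R(S)|$ arcs. The sum of $|R(S)|$ over the nodes of depth $d$ is at most $\min\{m,2^dn\}$. The depths with $2^dn\le m$ give at most $2m$ in total. Every other depth of an internal node satisfies $\log(m/n)<d<\log p$, and there are at most $1+\log(np/m)$ such depths. □

The second construction adapts to the particular set $F$.

**Proposition 2.2** *Let $q\ge0$ be an integer and let $\mathcal T$ have height at most $2^q$. There is a network for $F$ with at most $2m+(8q+4)\,\alpha(F,\mathcal T)$ arcs.*

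*Proof* A *connector* for a word $w_1\cdots w_L$ is an acyclic digraph with distinguished sources $s_1,\dots,s_L$ and sinks $t_1,\dots,t_L$, in which $s_i$ reaches $t_j$ if and only if $i<j$ and $w_i<w_j$.

Call a word *reduced* if consecutive letters are different. Replacing each run of equal letters by one letter reduces a word and preserves every $\operatorname{alt}(S)$. A connector for the reduced word gives one for the original word with $2L$ more arcs, by joining each source and each sink to that of its run.

We claim that a reduced word with alternation bound $\alpha$, on a tree of height at most $2^q$, has a connector with at most $(8q+4)\alpha$ arcs. If $L\le1$, no arcs are needed. Otherwise, every two consecutive letters form a change at their lowest common ancestor, so that $L\le\alpha+1\le2\alpha$. We use induction on $q$.

For $q=0$ there are two letters. Take a path $y_1,\dots,y_L$. Add the arc $(s_i,y_i)$ when $w_i$ is the smaller letter, and $(y_i,t_i)$ when it is the larger one. This uses at most $2L\le4\alpha$ arcs.

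For $q\ge1$, cut the tree at depth $2^{q-1}$. We obtain an upper tree and one lower tree rooted at each of its leaves, all of height at most $2^{q-1}$. For the upper tree, take the word in which each letter is replaced by the root of its lower tree. For each lower tree, take the subword formed by its letters. The union of connectors for these words, with sources and sinks shared, is a connector for $w$.

Reducing these words costs $2L$ arcs for the upper tree and $2L$ for all the lower trees together, hence at most $8\alpha$. Each internal node is internal to exactly one of the smaller trees and keeps its number of changes. By induction, the connectors of the reduced words have at most $(8q-4)\alpha$ arcs in total. The claim follows.

Finally, reduce $w(F)$ at a cost of $2m$ arcs and apply the claim. Identify $s_i$ and $t_i$ with the $i$-th pair of $F$. Since $\prec$ is a strict partial order, the result is a network for $F$. □

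**Remark 2.2** Fernández et al. (2013) also consider the variant in which every position must be filled. That variant has a formulation of size $O(m)$ for every $F$, because only consecutive positions need to be compared. For each $k<p$, arrange copies of the allowed pairs $(j',k+1)$ on a path by increasing $j'$. Join each copy to its pair, and join each $(j,k)\in F$ to the first copy with $j'>j$, if there is one. The solutions are the paths from position 1 to position $p$. The superlinear bounds below therefore come from the freedom to leave positions empty.

## 3 The sparse simple ordering problem with arbitrary formulations

We now fix $F$ and a reference tree $\mathcal T$, and regard the pairs of $F$ as the points of Remark 2.1. A point *lies in* a node $S$ if its position belongs to $S$. The nodes are thus vertical strips, and the word $w(F)$ is read from bottom to top.

The *slack* of an ordered sequence $C$ in the inequality of a staircase $H$ is
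$$\sigma(C,H)=1-|C\cap H|\in\{0,1\}.$$
The factorization theorem states that the extension complexity of a polytope of positive dimension equals the nonnegative rank of its slack matrix, taken with respect to any linear description (Yannakakis 1991; Fiorini et al. 2015). Hence, with $r=\operatorname{xc}(P(F))$, there are numbers $u_i(C)\ge0$ and $v_i(H)\ge0$ such that
$$\sigma(C,H)=\sum_{i=1}^r u_i(C)\,v_i(H)\qquad\text{for all }C\text{ and }H.\tag{1}$$
In particular, if $C\cap H\ne\emptyset$, every term of (1) vanishes. This is the only use that we make of nonnegativity.

Our first task is to relate the indices $i$ to the strips. For this we need ordered sequences and staircases that are forced to meet.

**Definition 3.1** Let $e\in F$.

1. Scan $F$ to the right, starting at $e$. The set $NE(e)$ consists of $e$ and every point higher than all points scanned before it. The set $SE(e)$ consists of $e$ and every point lower than all points scanned before it.
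2. The sets $NW(e)$ and $SW(e)$ are defined in the same way, with "higher" and "lower" respectively, by scanning to the left.
3. An ordered sequence is *anchored* in a node $S$ if it contains $SW(a)$ and $NE(b)$ for some points $a,b$ in $S$. A staircase is *anchored* in $S$ if it contains $NW(a)$ and $SE(b)$ for some points $a,b$ in $S$.

Note that a set anchored in $S$ is also anchored in every ancestor of $S$.

**Lemma 3.1** *If an ordered sequence $C$ and a staircase $H$ are anchored in disjoint nodes, then $C\cap H\ne\emptyset$.*

*Proof* Suppose that the node of $C$ is to the left of the node of $H$. Then $C\supseteq NE(b)$ and $H\supseteq NW(a)$ with $b$ to the left of $a$. Among the points with abscissa between those of $b$ and $a$, ends included, the highest belongs to both sets. In the opposite case, the same argument with the lowest point gives a common point of a set $SE(b)\subseteq H$ and a set $SW(a)\subseteq C$. □

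The next lemma extracts from (1) a matrix of small rank that retains the slacks on the left of each node and cancels those on its right.

**Lemma 3.2** *Consider the pairs $(S,C)$, where $S$ is an internal node and $C$ is an ordered sequence anchored in $S$. Consider also the pairs $(T,H)$, where $T$ is any node and $H$ is a staircase anchored in $T$. There is a matrix $\varphi(S,C;T,H)$, with rows and columns indexed by these pairs and of rank at most $2r$, such that*

(a) $\varphi(S,C;T,H)=\sigma(C,H)$ *if* $T\subseteq S^-$;

(b) $\varphi(S,C;T,H)=0$ *if* $T\subseteq S^+$;

(c) $\varphi(S,C;T,H)=0$ *if* $C\cap H\neq\emptyset$.

*Proof* For each node $S$, define
$$I(S)=\{i: v_i(H)>0\text{ for some staircase }H\text{ anchored in }S\},$$
$$J(S)=\{i: u_i(C)>0\text{ for some ordered sequence }C\text{ anchored in }S\}.$$
Both sets grow with $S$. By Lemma 3.1 and (1),
$$I(S)\cap J(T)=\emptyset\qquad\text{whenever }S\cap T=\emptyset.\tag{2}$$
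For an internal node $S$, let
$$B(S)=J(S)\cap I(S^-)\cap I(S^+).$$

The sets $B(S)$ are pairwise disjoint. Indeed, suppose that $i\in B(S)\cap B(T)$ with $S\ne T$. If $S$ and $T$ are disjoint, then $i\in I(S)\cap J(T)$ contradicts (2). Otherwise we may assume that $T$ is contained in a child of $S$. If $S'$ is the other child, then $i\in I(S')\cap J(T)$, again contradicting (2). Therefore $\sum_S|B(S)|\le r$.

Now set
$$\varphi(S,C;T,H)=\sum_{i\in I(S^-)}u_i(C)v_i(H)\;-\;[T\subseteq S^+]\sum_{i\in B(S)}u_i(C)v_i(H).$$
The first term is
$$\sum_{i=1}^r\big([i\in I(S^-)]\,u_i(C)\big)\,v_i(H),$$
which has rank at most $r$. The second term is
$$\sum_{Q}\ \sum_{i\in B(Q)}\big([S=Q]\,u_i(C)\big)\big([T\subseteq Q^+]\,v_i(H)\big),$$
where $Q$ runs over the internal nodes. Its rank is at most $\sum_Q|B(Q)|\le r$.

If $T\subseteq S^-$, the second term is absent and $I(S^-)$ contains every $i$ with $v_i(H)>0$. This gives (a). If $T\subseteq S^+$, a nonzero product $u_i(C)v_i(H)$ has $i\in J(S)\cap I(S^+)$, so the two sums coincide. This gives (b). If $C$ meets $H$, all products vanish, which gives (c). □

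We next associate ordered sequences and staircases with the changes at an internal node $S$. A change consists of two points of $S$ that are consecutive in height among the points of $S$. There are two types.

- An *ascent* $(a,b)$ has its lower point $a$ in $S^-$ and its upper point $b$ in $S^+$.
- A *descent* $(g,h)$ has its upper point $g$ in $S^-$ and its lower point $h$ in $S^+$.

From bottom to top, ascents and descents alternate.

**Definition 3.2** Let $e$ be a point in $S$. Scan the points of $S$ upwards, starting at $e$. Collect $e$ and every point that is further right than all points scanned before it. If $e^*$ is the last point collected, let $NE_S(e)$ be the union of the collected points and $NE(e^*)$. Three more sets are defined analogously:

- $NW_S(e)$: scan upwards, collect the points further left, and append $NW(e^*)$;
- $SE_S(e)$: scan downwards, collect the points further right, and append $SE(e^*)$;
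- $SW_S(e)$: scan downwards, collect the points further left, and append $SW(e^*)$.

Each of these sets starts at $e$ and moves monotonically in the direction given by its name. With an ascent $(a,b)$ of $S$ we associate the ordered sequence
$$C=SW_S(a)\cup NE_S(b),$$
which is anchored in $S$. With a descent $(g,h)$ of $S$ we associate three staircases,
$$H^0=NW_S(g)\cup SE_S(h),\qquad H^-=NW_S(g)\cup SE(g),\qquad H^+=NW(h)\cup SE_S(h).$$
They are anchored in $S$, $S^-$ and $S^+$, respectively. For $H^-$ this holds because the points collected for $NW_S(g)$ lie in $S$ and not to the right of $g$. The argument for $H^+$ is symmetric.

Write $SE^\circ(g)=SE(g)\setminus\{g\}$ and $NW^\circ(h)=NW(h)\setminus\{h\}$. Then
$$H^0=NW_S(g)\sqcup SE_S(h),\qquad H^-=NW_S(g)\sqcup SE^\circ(g),\qquad H^+=NW^\circ(h)\sqcup SE_S(h)$$
are disjoint unions. Consequently, every ordered sequence $C$ satisfies
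$$\sigma(C,H^-)+\sigma(C,H^+)-\sigma(C,H^0)=1-|C\cap SE^\circ(g)|-|C\cap NW^\circ(h)|.\tag{3}$$
The right hand side does not depend on the node $S$. It is a function of $g$ plus a function of $h$, and this will allow us to remove it for all nodes at once.

**Example 3.1** Take the word of Example 2.1 with $b=8$, name the points by their letters, and let $S$ be the root. The ascent $(3,7)$ gives $C=\{1,3,7,8\}$. The descent $(2,7)$ gives $H^0=\{2,7\}$, $H^-=\{2,3,5\}$ and $H^+=\{4,6,7\}$.

**Lemma 3.3** *Let $C$ be associated with an ascent $(a,b)$ of $S$, and $H^0$ with a descent $(g,h)$ of the same node. Then $C$ and $H^0$ have exactly one common point. It belongs to $SE_S(h)$ if the descent is above the ascent, and to $NW_S(g)$ otherwise.*

*Proof* Suppose that the descent is above the ascent, so that $h$ is at least as high as $b$. Among the points of $S$ with height between those of $b$ and $h$, ends included, take the rightmost. It is collected both for $NE_S(b)$ and for $SE_S(h)$.

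If the descent is below the ascent, then $a$ is at least as high as $g$. The leftmost point of $S$ with height between those of $g$ and $a$ is collected both for $SW_S(a)$ and for $NW_S(g)$.

In both cases the common point is unique, since $C$ is an ordered sequence and $H^0$ is a staircase. □

We can now prove the main result.

**Theorem 3.1** *For every nonempty $F\subseteq N\times K$ and every reference tree $\mathcal T$,*
$$\operatorname{xc}(P(F))\ \ge\ \frac{\alpha(F,\mathcal T)-5m}{4}\qquad\text{and}\qquad \operatorname{xc}(P(F))\ \ge\ \frac{m+\alpha(F,\mathcal T)}{10}.$$

*Proof* We define two matrices, with one row for each ascent of each internal node and one column for each descent of each internal node. Consider an ascent of $S$ with ordered sequence $C$, and a descent $(g,h)$ of $T$ with staircases $H^-,H^+,H^0$. The corresponding entries are
$$\Phi=\varphi(S,C;T^-,H^-)+\varphi(S,C;T^+,H^+)-\varphi(S,C;T,H^0),$$
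$$\Psi=[g\text{ lies in }S^-]\Big(\tfrac12-|C\cap SE^\circ(g)|\Big)+[h\text{ lies in }S^-]\Big(\tfrac12-|C\cap NW^\circ(h)|\Big).$$

Each column of $\Phi$ is a combination of three columns of $\varphi$, restricted to the rows under consideration. Hence $\operatorname{rank}\Phi\le2r$. The first term of $\Psi$ depends on the column only through $g$, and the second only through $h$. Hence $\operatorname{rank}\Psi\le2m$. The matrix $D=\Phi-\Psi$ therefore satisfies
$$\operatorname{rank}D\le2r+2m.\tag{4}$$

We compute the entries of $D$ in all cases except when $T$ is a proper ancestor of $S$.

1. *$T\subseteq S^-$.* By Lemma 3.2(a), $\Phi$ is the left hand side of (3). Both $g$ and $h$ lie in $S^-$, so $\Psi$ is the right hand side of (3). The entry of $D$ is zero.

2. *$T\subseteq S^+$.* By Lemma 3.2(b), $\Phi=0$. Neither $g$ nor $h$ lies in $S^-$, so $\Psi=0$.

3. *$T\cap S=\emptyset$.* By Lemma 3.1, $C$ meets all three staircases, so $\Phi=0$ by Lemma 3.2(c). Again $\Psi=0$.

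4. *$T=S$.* The first term of $\Phi$ is $\sigma(C,H^-)$ by Lemma 3.2(a). The second vanishes by Lemma 3.2(b), and the third by Lemmas 3.3 and 3.2(c). The point $g$ lies in $S^-$ and $h$ does not. The entry of $D$ is thus
$$\sigma(C,H^-)-\tfrac12+|C\cap SE^\circ(g)|=\tfrac12-|C\cap NW_S(g)|.$$
By Lemma 3.3, this is $\frac12$ if the descent is above the ascent and $-\frac12$ otherwise.

Order the internal nodes so that each precedes its ancestors. By cases 1–3, $D$ is block triangular. Its rank is therefore at least the sum of the ranks of its diagonal blocks.

For a node $S$, let $t=\lfloor\operatorname{alt}(S)/2\rfloor$. If $t\ge1$, take its lowest $2t$ changes, which are $t$ ascents and $t$ descents, and number each kind from the bottom. If the lowest change is an ascent, case 4 gives the $t\times t$ submatrix whose entry $(i,j)$ is $\frac12$ for $j\ge i$ and $-\frac12$ for $j<i$. Adding its first row to every other row makes it triangular with nonzero diagonal, so it is nonsingular. If the lowest change is a descent, we obtain the negative transpose of this matrix. In both cases the block of $S$ has rank at least $t$.

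A node with $\operatorname{alt}(S)>0$ has points in both children, and there are at most $m-1$ such nodes. Together with (4), this gives
$$2r+2m\ \ge\ \sum_S\Big\lfloor\frac{\operatorname{alt}(S)}2\Big\rfloor\ \ge\ \frac{\alpha(F,\mathcal T)-m}{2}.$$
Thus $4r\ge\alpha(F,\mathcal T)-5m$, which is the first inequality. Adding $6r\ge6m$ gives the second. □

Theorem 3.1 holds for each individual set $F$. It can therefore be compared with Proposition 2.2 instance by instance.

**Theorem 3.2** *Let $p\ge2$, let $\mathcal T$ be balanced, and put $q=\lceil\log\lceil\log p\rceil\rceil$. For every nonempty $F\subseteq N\times K$,*
$$\frac{m+\alpha(F,\mathcal T)}{10}\ \le\ \operatorname{xc}(P(F))\ \le\ (8q+7)\big(m+\alpha(F,\mathcal T)\big).$$
*The upper bound is met by a network flow formulation that can be constructed in polynomial time. Its size is at most $10(8q+7)=O(\log\log p)$ times that of any linear formulation of $P(F)$.*

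*Proof* The tree has height at most $2^q$. Proposition 2.2 and Lemma 2.1 give, by an explicit polynomial construction, a formulation of size at most $6m+1+(8q+4)\alpha(F,\mathcal T)$. The lower bound is Theorem 3.1. □

For the worst case with a given number of allowed pairs, no gap remains.

**Theorem 3.3** *Let $1\le m\le np$, $n'=\min\{n,m\}$ and $p'=\min\{p,m\}$. Then*
$$\max_{F\subseteq N\times K,\ |F|=m}\operatorname{xc}(P(F))=\Theta\Big(m\log\frac{2n'p'}{m}\Big),$$
*with absolute constants.*

*Proof* At most $n'$ elements and $p'$ positions occur in $F$. After the others are deleted, the upper bound follows from Proposition 2.1 and Lemma 2.1.

For the lower bound we use only the first $n'$ elements and $p'$ positions. Note that $\max\{n',p'\}\le m\le n'p'$. Let $b$ be the largest power of two not exceeding $n'p'/m$, so that $b\le\min\{n',p'\}$. Divide the elements and the positions into consecutive blocks of size $b$, discarding the remainders. This yields
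$$\lfloor n'/b\rfloor\,\lfloor p'/b\rfloor\ \ge\ \frac{n'p'}{4b^2}\ \ge\ \frac m{4b}$$
disjoint $b\times b$ tiles.

Choose $t=\lceil m/(4b)\rceil$ tiles and place in each the $b$ pairs of a bit reversal permutation. We have $tb\le m$, since either $t=1$ or $t\le m/(2b)$. Add arbitrary pairs to obtain a set $F$ with $m$ members.

Let $\mathcal T$ contain a complete subtree on each block of positions. Inserting letters in a word cannot decrease any $\operatorname{alt}(S)$, so we may ignore the added pairs. The tiles in one block of positions use disjoint intervals of elements. Their words therefore follow one another in the subword of that block. By Example 2.1,
$$\alpha(F,\mathcal T)\ \ge\ \tfrac12\,tb\log b\ \ge\ \tfrac18\,m\log b .$$
Since $\log(2n'p'/m)\le2+\log b$, Theorem 3.1 completes the proof. □

Taking $n=p=m$ gives the following statement for graphs.

**Corollary 3.1** *The stable set polytope of every permutation graph on $m\ge2$ vertices has extension complexity $O(m\log m)$. Moreover:*

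(a) *if $m$ is a power of two, the graph of the bit reversal permutation requires at least $\frac14m\log m-\frac32m$ inequalities;*

(b) *for a fraction $1-o(1)$ of the $m!$ permutations, the extension complexity is $\Theta(m\log m)$.*

*Proof* The upper bound follows from Remark 2.1 and Theorem 3.3. Part (a) follows from Example 2.1 and the first inequality of Theorem 3.1.

For (b), take a balanced tree and put $M=m\lceil\log m\rceil$. Record at each internal node the successive children visited by the letters of the permutation. These records determine the permutation. Each record has a prescribed length and is determined by its first symbol and the places where a change occurs. There are fewer than $m$ records and at most $M$ places in all. By the entropy bound for binomial sums, the number of permutations with $\alpha\le M/4$ is at most
$$2^m\sum_{i\le M/4}\binom Mi\ \le\ 2^{\,m+0.82M}=o(m!).$$
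Theorem 3.1 applies to all the others. □

## 4 Conclusions

Forbidding assignments in the simple ordering problem can raise the number of inequalities needed per variable from a constant to a logarithm. We have determined the worst case for every density, up to a constant factor. We have also shown that, for each set of allowed assignments, the alternation bound gives the size of the best linear formulation within a factor $O(\log\log p)$. No choice of additional variables can improve on network flows by more than that factor.

We have not removed the factor $\log\log p$ from Theorem 3.2. It remains open whether the smallest network for $F$ is within a constant factor of $\operatorname{xc}(P(F))$ for every $F$. On some words the alternation bound underestimates the cost of binary search trees by a factor of that order (Lecomte and Weinstein 2020). This suggests looking for a version of Theorem 3.1 based on the stronger independent rectangle bound of Demaine et al. (2009). Our proof relies on the nested structure of the strips, both in Lemma 3.2 and in the triangular form of $D$, so such an extension would need a further idea.
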